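# Class-Complement Breaks Variability Collapse in Balanced Contrastive Learning at Low Temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

Balanced contrastive learning (BCL) is designed to collapse each class of a long-tailed dataset to a point and to arrange these points as a regular simplex. The simplex is now known to fail. Collapse has survived, but in analyses that omit the trained prototypes which BCL adds to every batch. We analyze the loss with its prototypes, for unconstrained features and with each anchor excluded from its own denominator.

For any $K\ge3$ class sizes that are not all equal, any dimension at least $\max\{3,K-1\}$, and every sufficiently small temperature $\tau$, no global minimizer is collapsed. In dimension above $2K$, no local minimizer is collapsed either.

We then prove a sharp lower bound on the remaining variance. It concerns mini-batch training as $\tau\to0$, in high dimension, with large classes and with batch size and class count $e^{o(1/\tau)}$. Suppose there are many head classes, and many tail classes of a common size $e^{-\sigma/\tau}$ times the largest, where $0<\sigma<1$. Then each of these tail classes has variance at least $(3-\sqrt{9-8\sigma})/4-o(1)$ at every global minimizer. Datasets with two class sizes attain this bound, which tends to $1/2$ as $\sigma\to1$.

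## 1. Introduction

Classifiers trained on balanced data tend to reach a simple geometry. The features of each class shrink to a point, which is called variability collapse, and the points form a regular simplex [3]. The same configuration minimizes the supervised contrastive loss (SCL) [2] on balanced data [4]. Many methods for long-tailed recognition try to recover it when class sizes differ.

Zhu et al. [1] introduced BCL for this purpose. *Class-averaging* gives all classes equal weight in the denominator of the loss. *Class-complement* adds one trained prototype per class to every batch. Their Theorem 3 asserts that, once all classes appear in every batch, the optimum has both variability collapse and the simplex structure. Jeong, Sohn and Lee [5] recently disproved the simplex assertion. Collapse has appeared much more robust, and is known to persist under imbalance for a wide range of contrastive losses [6, 7, 8].

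The theorems of [1] and [5], however, replace class-complement by the assumption that every class is present. A prototype differs from a sample because it is never an anchor. We ask whether the collapse guarantee extends to the loss with prototypes, and if not, how close to collapse the optimum can be. All our results treat features and prototypes as free unit vectors.

- For any fixed unequal sizes of $K\ge3$ classes, collapse fails at low enough temperature. This holds for global minimizers in dimension $h\ge\max\{3,K-1\}$, and for local minimizers when $h>2K$ (Theorem 1).
- In a low-temperature, high-dimensional mini-batch limit with many head classes and many equally large tail classes, we find the best possible lower bound on the tail variance. The samples of a tail class and its prototype become nearly equidistant, and their cosine can be close to $1/2$ (Theorem 2).
- For $h\ge2K$, collapse returns if the prototypes are removed, if the positives are averaged inside the exponential, or if balanced data are used in a full batch (Theorem 3).

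## 2. Related Work

**Collapse under Imbalance.** With unconstrained features, imbalance can merge different minority classes [10], yet each class typically remains a point. Kini et al. [8] prove collapse for SCL with nonnegative features. Behnia and Thrampoulidis [7] prove it for all local minimizers of SCL above a temperature threshold, and conjecture that the threshold can be relaxed. Nguyen et al. [6] prove it for global minimizers of a general family of convex, increasing contrastive losses when $h\ge K-1$. See also [9] for weighted losses. The closest work is [5], whose lower bound for BCL without prototypes is attained exactly at collapsed configurations. We borrow the convex Gram-matrix formulation and the use of symmetry from [6, 7].

**Contrastive Learning with Prototypes.** Trained class centers appear in PaCo [11] as well as in BCL. Gill et al. [12] use fixed prototypes to steer the geometry. Roh et al. [13] observe that the influence of a BCL prototype depends on the batch composition, and propose a different loss. To our knowledge, it has not been shown before that trained prototypes make collapse suboptimal.

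**Preventing Collapse by Design.** Chen et al. [14] and Lee et al. [15] add an instance-level term that separates samples of the same class. The optima in [15] have a small simplex inside each class. We find a similar shape, although BCL has no such term.

## 3. Method

### 3.1. Preliminaries

There are $K\ge3$ classes of sizes $n_y\ge2$. Let $N=\sum_y n_y$, $\pi_y=n_y/N$ and $\beta=1/\tau$. A *configuration* consists of unit features $z_1,\dots,z_N$ and unit prototypes $c_1,\dots,c_K$ in $\mathbb R^h$. In [1] both are outputs of trained MLPs. We optimize over them freely and consider only the contrastive branch.

**Batches.** Let $B_y$ be the samples of class $y$ in a batch $B$, and let $b_y=|B_y|$. We use two samplers.

- The *full batch* has $b_y=n_y$.
- A *mini-batch* draws $M\ge2$ labels independently from $\pi$. Each draw contributes two views, so $b_y$ is twice the number of draws of $y$. Given the counts, the $B_y$ are independent uniform subsets of their classes. Views are thus modeled as distinct samples of a class, and we assume $n_y\ge2M$.

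**Balanced contrastive loss.** For an anchor $i\in B_y$, the list $\mathcal P_i$ consists of $c_y$ and the features of $B_y\setminus\{i\}$. The list $\mathcal N_j$ consists of $c_j$ and the features of $B_j$. The loss is $\mathcal L=\mathbb E\sum_{i\in B}\ell_i$, where

$$
\ell_i=-\beta\operatorname*{avg}_{v\in\mathcal P_i}z_i\cdot v+\log\Big(\operatorname*{avg}_{v\in\mathcal P_i}e^{\beta z_i\cdot v}+\sum_{j\ne y}\operatorname*{avg}_{v\in\mathcal N_j}e^{\beta z_i\cdot v}\Big).\tag{1}
$$

This is Eq. (9) of [1] with the anchor left out of its own class average. That convention is stated after Eq. (8) of [1] and is also used in [5]. It is not visible in the displayed Eq. (9), and our results depend on it.

**Variability collapse.** Let $m_y$ be the mean feature of class $y$, and put

$$
V_y=1-\|m_y\|^2,\qquad r_y=\frac{n_y\|m_y\|^2-1}{n_y-1},\qquad s_y=m_y\cdot c_y .
$$

These are the within-class variance, the mean cosine between distinct samples of the class, and the mean cosine between a sample and its prototype. A configuration is *collapsed* if every $V_y$ is zero. This definition places no condition on the prototypes or on the angles between classes.

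### 3.2. Analysis

**Drawback of class-complement.** We first describe the mechanism informally. Suppose an anchor has two positives, another sample at cosine $r$ and the prototype at cosine $s$. Write $P$ and $R$ for the positive and negative parts of its denominator. Then

$$
\ell_i=\log\cosh\frac{r-s}{2\tau}+\log\Big(1+\frac RP\Big).
$$

At low temperature the second term is exponentially small, so the first acts almost as a constraint. It requires $r\approx s$, but does not require either cosine to be near $1$. On imbalanced data, the other classes push a prototype differently from the samples of its class. When the prototype moves away, the samples can keep $r\approx s$ by moving away from one another.

**Theorem 1.** *Fix class sizes that are not all equal, either sampler, and $h\ge\max\{3,K-1\}$. There is $\tau_0>0$ such that for all $\tau<\tau_0$, no collapsed configuration is a global minimizer of $\mathcal L$. If $h>2K$, no collapsed configuration is a local minimizer.*

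*Proof.* Deferred to Sec. S2.

The full batch contains every class, so the coverage hypothesis of [1] does not prevent this failure.

**Size of the failure.** Measure the rarity of a class by $\sigma_y=\tau\log(n_{\max}/n_y)$, and define

$$
v(\sigma)=\frac{3-\sqrt{9-8\sigma}}{4},\qquad 0\le\sigma\le1 .
$$

This is the solution of $3v-2v^2=\sigma$ in $[0,1/2]$. In particular, $v(\sigma)\ge\sigma/3$.

**Theorem 2.** *Consider a sequence of mini-batch problems with*

$$
\tau\to0,\qquad \log(KM)=o(1/\tau),\qquad \min_y n_y\to\infty,\qquad h\ge N+K .
$$

*Let $H$ and $T$ be sets of classes with $|H|,|T|\to\infty$. Assume that $\max_{j\in H}\sigma_j\to0$, and that the classes $y\in T$ have a common size with $\sigma_y\to\sigma\in(0,1)$. The other class sizes are arbitrary. For any sequence of global minimizers, uniformly in $y\in T$:*

1. *The variance satisfies $v(\sigma)-o(1)\le V_y\le\sigma+o(1)$.*
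2. *Any two samples of class $y$ have cosine exactly $r_y$, and each has cosine exactly $s_y$ with $c_y$. Eventually $|r_y-s_y|\le\tau$.*
3. *If $H\cup T$ contains all classes and those in $H$ have a common size, then $V_y\to v(\sigma)$.*

*Proof.* Deferred to Sec. S3.

By part 1, the tail variance in this regime is between about one third of $\tau\log(n_{\max}/n_y)$ and all of it. Part 3 shows that the lower bound cannot be raised for any $\sigma$. For $\sigma$ near $1$, two samples with the same label are almost $60^\circ$ apart at the optimum, even though the loss tends to zero.

**When collapse returns.** The last theorem locates the cause. Its parts (a) and (b) follow by standard arguments of the kind used in [4, 6].

**Theorem 3.** *Let $h\ge2K$ and $\tau>0$. Every global minimizer is collapsed in each of the following cases.*

- *(a) The prototypes are deleted from (1), and the sum runs over the classes present in the batch.*
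- *(b) The first average inside the logarithm of (1) is replaced by $\exp(\beta\operatorname{avg}_{v\in\mathcal P_i}z_i\cdot v)$.*
- *(c) The loss is (1), the batch is full, and all class sizes are equal.*

*Proof.* Deferred to Sec. S4.

Case (b) applies the averaging of the alternative loss $\mathcal L_2$ of [1] to the positive class alone. It keeps the prototypes and allows arbitrary class sizes.

## 4. Conclusion

The collapse guarantee for class-averaged contrastive learning does not extend to class-complement. At low enough temperature any imbalance rules it out, and in the regime of Theorem 2 the least possible tail variance is $v(\sigma)$.

These statements concern optima with unconstrained features. We have not made $\tau_0$ explicit or run experiments, and we make no claim about test accuracy. The variance bound uses high dimension and equal class sizes within $T$. Whether it holds without these two assumptions is left open.

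---

# Supplementary Material

## S1. Gradient Analysis

Each $\ell_i$ is a log-sum-exp of inner products minus a linear term. Hence $\mathcal L$ is convex in the Gram matrix $G$ of the configuration.

Call a configuration *class-symmetric* if every sample of class $y$ has inner product $r_y$ with the other samples of its class, $m_y\cdot m_j$ with the samples of each class $j\ne y$, and $m_y\cdot c_j$ with every prototype $c_j$. Collapsed configurations are class-symmetric. On class-symmetric configurations, $\mathcal L$ equals $F=\sum_y\mathbb E[b_yf_y]$, where

$$
f_y=\log D_y-\beta\,\frac{(b_y-1)r_y+s_y}{b_y},\qquad D_y=P_y+R_y,
$$

$$
P_y=\frac{(b_y-1)e^{\beta r_y}+e^{\beta s_y}}{b_y},\qquad
R_y=\sum_{j\ne y}\frac{b_je^{\beta m_y\cdot m_j}+e^{\beta m_y\cdot c_j}}{b_j+1}.
$$

In expectations for anchors of class $y$, batches with $b_y=0$ contribute zero. In all other batches $b_y\ge2$.

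The partial derivatives of $\tau\,\mathbb E[b_yf_y]$ with respect to $r_y$, $s_y$, $m_y\cdot m_j$ and $m_y\cdot c_j$ are $\alpha_y$, $-\gamma_y$, $p_{yj}$ and $q_{yj}$, where

$$
\alpha_y=\mathbb E\Big[(b_y-1)\Big(\frac{e^{\beta r_y}}{D_y}-1\Big)\Big],\qquad
\gamma_y=\mathbb E\Big[1-\frac{e^{\beta s_y}}{D_y}\Big],
$$

$$
p_{yj}=\mathbb E\,\frac{b_yb_je^{\beta m_y\cdot m_j}}{(b_j+1)D_y},\qquad
q_{yj}=\mathbb E\,\frac{b_ye^{\beta m_y\cdot c_j}}{(b_j+1)D_y}.
$$

Put $\nu_y=\sum_{j\ne y}(p_{yj}+q_{yj})=\mathbb E[b_yR_y/D_y]>0$. Since $D_y=P_y+R_y$,

$$
\gamma_y=\alpha_y+\nu_y.\tag{2}
$$

**Lemma 1.** *If $b_y\ge2$, then*

$$
b_yf_y\ge\frac{\min\{1,\beta^2(r_y-s_y)^2\}}{4e}+b_y\log\Big(1+\frac{R_y}{P_y}\Big).
$$

*In particular, $\sum_y\nu_y\le F$.*

*Proof.* Let $\omega=1/b_y\le1/2$ and $J(g)=\log(1-\omega+\omega e^g)-\omega g$. Then $f_y=J(\beta(s_y-r_y))+\log(1+R_y/P_y)$. We have $J(0)=J'(0)=0$ and

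$$
J''(g)=\frac{\omega(1-\omega)e^g}{(1-\omega+\omega e^g)^2}\ge\frac\omega2e^{-|g|}.
$$

Thus $J(g)\ge\omega\min\{1,g^2\}/(4e)$. The last claim follows from $\log(1+R_y/P_y)\ge R_y/D_y$. ∎

## S2. Proof of Theorem 1

The idea is that a collapsed minimizer must be in equilibrium both when a prototype moves alone and when it moves with its class. These two conditions are compatible only for balanced data.

Suppose collapsed global minimizers exist along a sequence $\tau\to0$. Put $\varepsilon=e^{-\beta K/(K-1)}$. Constants in $O(\cdot)$ may depend on everything except $\tau$.

**Step 1: the limit is a simplex.** A collapsed regular simplex with $c_y=m_y$ has loss $O(\varepsilon)$. There are finitely many possible batches, so at our minimizers $f_y=O(\varepsilon)$ in each of them. Since $r_y=1$, Lemma 1 gives

$$
\beta(1-s_y)=O(\varepsilon^{1/2}),\qquad \|m_y-c_y\|=O(\varepsilon^{1/4}),\qquad D_y=(1+o(1))e^\beta .
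$$

It also gives $m_y\cdot c_j\le-1/(K-1)+O(\tau)$ for $j\ne y$. The same upper bound then holds for $m_y\cdot m_j$. As $\|\sum_ym_y\|^2\ge0$, we get $m_y\cdot m_j=-1/(K-1)+O(\tau)$.

Pass to a subsequence on which the $m_y$ converge to the vertices $\zeta_y$ of a regular simplex, and

$$
e^{\beta(m_y\cdot m_j-1)}/\varepsilon\to E_{yj}=E_{jy}\in(0,\infty).
$$

Because $\beta\|m_j-c_j\|\to0$,

$$
\frac{q_{yj}}\varepsilon\to E_{yj}\,\mathbb E\frac{b_y}{b_j+1},\qquad
\frac{p_{yj}+q_{yj}}\varepsilon\to E_{yj}\,\mathbb E b_y .\tag{3}
$$

For both samplers, $\mathbb Eb_y$ is proportional to $\pi_y$. Also $\mathbb E[b_y/(b_j+1)]=\pi_y\kappa_j$ for $y\ne j$, with some $\kappa_j>0$. For mini-batches this follows from $\mathbb E[b_y\mid b_j]=(2M-b_j)\pi_y/(1-\pi_j)$.

**Step 2: splitting a class.** As $h\ge3$, there is a unit vector $u$ orthogonal to $m_y$ and $c_y$. Move two samples of class $y$ to $m_y\cos\phi\pm u\sin\phi$. At $\phi=0$, all inner products among the samples and prototype of class $y$ have zero first derivative. Their averages satisfy

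$$
r_y''=-\frac4{n_y-1},\qquad s_y''=-\frac{2s_y}{n_y}.
$$

The samples of a class are exchangeable, so these inner products contribute $\beta(\alpha_yr_y''-\gamma_ys_y'')$ to $\mathcal L''(0)$.

Inner products between different classes have bounded derivatives and total softmax weight $O(\varepsilon)$. They contribute $O(\beta\varepsilon)$ through the gradient. They contribute $O(\beta^2\varepsilon)$ through the Hessian, which for each anchor is $\beta^2$ times a softmax variance. Using (2),

$$
0\le\mathcal L''(0)=-\beta\gamma_y\Big(\frac4{n_y-1}-\frac{2s_y}{n_y}\Big)+O(\beta^2\varepsilon).
$$

The bracket is at least $2/n_y$. Moreover $\gamma_y\ge0$, because $r_y=1$ implies $D_y\ge e^{\beta s_y}$. Therefore $\gamma_y=O(\beta\varepsilon)$.

**Step 3: the two equilibrium conditions.** If $\sum_{y\ne j}a_y\zeta_y$ is parallel to $\zeta_j$, then the $a_y$ are all equal. This follows by taking inner products with $\zeta_y-\zeta_{y'}$.

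Stationarity in $c_j$ says that $-\gamma_jm_j+\sum_{y\ne j}q_{yj}m_y$ is parallel to $c_j$. The component of $\gamma_jm_j$ orthogonal to $c_j$ is $O(\beta\varepsilon^{5/4})=o(\varepsilon)$. By (3), $\pi_yE_{yj}$ is therefore independent of $y\ne j$. Since $E$ is symmetric,

$$
E_{yj}=\frac{C}{\pi_y\pi_j}\quad\text{for a constant } C>0.\tag{4}
$$

Now rotate the samples and the prototype of class $j$ together. This leaves $r_j$ and $s_j$ unchanged. Stationarity and (3) show that $\sum_{y\ne j}(\pi_y+\pi_j)E_{yj}\zeta_y$ is parallel to $\zeta_j$. By (4), $1/\pi_y+1/\pi_j$ is independent of $y\ne j$. This holds for every $j$, and $K\ge3$, so all class sizes are equal. This contradiction proves the first claim.

**Step 4: local minimizers.** We use the standard rank-deficiency argument [16, 7]. Let $h>2K$, and let $x_1,\dots,x_{N+K}$ be the vectors of a collapsed local minimizer. Some unit vector $u$ is orthogonal to all of them. Let $W=\nabla\mathcal L(G)$, and let $\Lambda$ be diagonal with $\Lambda_{ii}=\sum_kW_{ik}G_{ik}$.

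For $a\in\mathbb R^{N+K}$, replacing $x_i$ by $\sqrt{1-t^2a_i^2}\,x_i+ta_iu$ changes the loss by $t^2a^\top(W-\Lambda)a+O(t^4)$. Hence $W-\Lambda\succeq0$. For any Gram matrix $G'$ with unit diagonal, convexity gives

$$
\mathcal L(G')-\mathcal L(G)\ge\langle W,G'-G\rangle=\langle W-\Lambda,G'\rangle\ge0 .
$$

So the local minimizer is global, which is impossible for $\tau<\tau_0$. ∎

## S3. Proof of Theorem 2

We derive optimality conditions and show that the tail classes repel one another as strongly, on the exponential scale, as any classes do. The balance of forces on a tail mean then gives the bound.

Write $a\lesssim b$ for $a\le e^{o(\beta)}b$. All error terms are uniform over classes. Since $K=e^{o(\beta)}$, such bounds can be summed over classes. Note that $e^{-\beta\sigma_j}/K\le\pi_j\le e^{-\beta\sigma_j}$.

**Step 1: symmetry.** As $h\ge N+K$, every positive semidefinite matrix with unit diagonal is a feasible $G$. Let $G$ and $G'$ be minimizers. Then $\mathcal L$ is constant on the segment between them, so every $\ell_i$, in every possible batch, is affine on that segment.

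A log-sum-exp is affine only along common shifts of its arguments. Every other sample shares some batch with $i$, and the prototypes are in all batches. Thus $(G'-G)_{ik}$ is the same for all $k\ne i$. Since $G'-G$ is symmetric, this value is also the same for all samples $i$.

Suppose $G'$ is obtained from $G$ by permuting samples within a class, or by exchanging two classes of equal size. The sum of the entries in the sample rows is unchanged, so the common value is zero. Hence every minimizer is class-symmetric, which proves the exact equalities in part 2.

Averaging $G$ over the group generated by these permutations changes only inner products between prototypes. These affect neither the loss nor our conclusions, so we may assume that $G$ is invariant.

**Step 2: optimality conditions.** Any Gram matrix of vectors with $\|m_y\|\le1$ and $\|c_y\|=1$ comes from a class-symmetric configuration. To construct one, add to each $m_y$ the vertices of a centered regular simplex of radius $\sqrt{V_y}$, in a new orthogonal subspace. This takes at most $2K+\sum_y(n_y-1)=N+K$ dimensions.

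Our means and prototypes therefore minimize $F$ over all such Gram matrices. This problem is convex and strictly feasible. Its KKT conditions give real numbers $\mu_y$ and

$$
A_y\ge\frac{n_y}{n_y-1}\alpha_y,\quad\text{with equality if }V_y>0,\tag{5}
$$

such that the form

$$
Q(a,d)=\sum_y\big(A_y\|a_y\|^2-\gamma_y\,a_y\cdot d_y+\mu_y\|d_y\|^2\big)+\sum_{y\ne j}\big(p_{yj}\,a_y\cdot a_j+q_{yj}\,a_y\cdot d_j\big)
$$

is nonnegative for all vectors $a_y,d_y$ and vanishes at $(m,c)$. Its gradient vanishes there too:

$$
2A_ym_y-\gamma_yc_y+\sum_{j\ne y}\big((p_{yj}+p_{jy})m_j+q_{yj}c_j\big)=0,\tag{6}
$$

$$
2\mu_yc_y-\gamma_ym_y+\sum_{j\ne y}q_{jy}m_j=0.\tag{7}
$$

Nonnegativity of $Q$ gives $A_y\ge0$. With (2) and (5), this gives $\gamma_y\le A_y+\nu_y$.

**Step 3: preliminary bounds.** Orthonormal collapsed classes with $c_y=m_y$ show that $F\le2MKe^{-\beta}\lesssim e^{-\beta}$.

Put $\delta=\min\{\sigma,1-\sigma\}/2$, and call class $j$ *ordinary* if $\sigma_j\le1-\delta$. Eventually all classes in $H\cup T$ are ordinary. An ordinary class $j$ appears with probability at least $\pi_j$, and $F/\pi_j\to0$. By Lemma 1, eventually $|r_j-s_j|\le\tau$, which completes part 2.

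It follows that $P_j\le e^{\beta r_j+1}$. For $l\ne j$, Lemma 1 then yields

$$
\log\Big(1+\frac{e^{\beta(m_j\cdot c_l-r_j)}}{e(2M+1)}\Big)\le\frac F{\pi_j}\lesssim e^{-\beta(1-\sigma_j)} .
$$

Since $r_j=1-V_j+o(1)$, every ordinary class satisfies

$$
m_j\cdot c_l\le\sigma_j-V_j+o(1)\quad(l\ne j),\qquad \|m_j-c_j\|^2=V_j+o(1).\tag{8}
$$

Let $m_H$, $c_H$ and $V_H$ denote averages over $H$. Because $|H|\to\infty$, (8) gives $m_H\cdot c_H\le-V_H+o(1)$ and $\|m_H-c_H\|^2\le V_H+o(1)$. Hence

$$
\|m_H+c_H\|^2\le-3V_H+o(1).
$$

So $V_H$, $m_H$ and $c_H$ all tend to zero. Averaging (8) over $l\in H\setminus\{j\}$ now gives

$$
V_j\le\sigma_j+o(1)\quad\text{for every ordinary }j.\tag{9}
$$

This includes the upper bound in part 1.

For $j\in H$, take the inner product of (6) with $m_j$. Eventually $0\le s_j\le1$, so $2A_j\|m_j\|^2\le A_j+3F$. Since $\|m_j\|\to1$,

$$
A_j\lesssim e^{-\beta}\qquad(j\in H).\tag{10}
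$$

Finally, $D_j\ge e^{\beta r_j}/2$ and $\mathbb E[b_jb_l]\le4M^2\pi_j\pi_l$. Thus for all $j\ne l$,

$$
q_{jl}\lesssim e^{\beta(m_j\cdot c_l-r_j-\sigma_j)},\qquad
p_{jl}\lesssim e^{\beta(m_j\cdot m_l-r_j-\sigma_j-\sigma_l)}.\tag{11}
$$

Softmax weights are at most one, so we also have $p_{jl}\le\mathbb E[b_jb_l]\lesssim e^{-\beta(\sigma_j+\sigma_l)}$.

**Step 4: the repulsion within $T$.** Let $k=|T|$, and let $\bar m,\bar c$ be the averages of $m_y,c_y$ over $T$. Fix $y\in T$ and write

$$
m_y=\bar m+u,\qquad c_y=\bar c+w .
$$

By invariance, $u$ and $w$ are orthogonal to $\bar m$, to $\bar c$, and to all $m_j,c_j$ with $j\notin T$. In particular $\|u\|,\|w\|\le1$. Invariance also gives

$$
x\cdot m_y=x\cdot\bar m+O(1/k)\qquad\text{for }x\in\{m_j,c_j\},\ j\ne y.\tag{12}
$$

By (8) and (12),

$$
u\cdot w=s_y-\bar m\cdot\bar c\ge1-\sigma-o(1).
$$

So $\|u\|$ and $\|w\|$ are bounded away from zero.

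The coefficients $A,\mu,\gamma,\nu$ are the same for all classes in $T$. For $A$ and $\mu$, this follows by taking inner products of (6) and (7) with $m_y$ and $c_y$. Let $p,q$ be the common values of $p_{yy'},q_{yy'}$ for distinct $y,y'\in T$. Then $p+q\le\nu/(k-1)$. Subtracting from (6) and (7) their averages over $T$ gives

$$
2(A-p)u=(\gamma+q)w,\qquad 2\mu w=(\gamma+q)u.\tag{13}
$$

Evaluating $Q$ at $a_y=-a_{y'}$, with all other arguments zero, shows $A\ge p$. As $u\cdot w>0$, (13) implies $\gamma+q\ge0$. Thus $|\gamma|\le A+\nu$. Another consequence of (13) is

$$
A\|u\|^2-\gamma\,u\cdot w+\mu\|w\|^2=p\|u\|^2+q\,u\cdot w .
$$

Choose $j\in H$ with $m_j\cdot c_y\ge m_H\cdot c_y=o(1)$. Since $D_j\le Ke^\beta$, we have $q_{jy}\gtrsim e^{-\beta}$.

Evaluate $Q$ with $(a_{y'},d_{y'})=(u,w)$ for every $y'\in T$, with $a_j=-tw$ for $t>0$, and with all other arguments zero. The terms containing $p_{jy'}$ and $p_{y'j}$ are nonpositive, so

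$$
0\le k^2(p+q)-tk\,q_{jy}\|w\|^2+t^2A_j\|w\|^2 .
$$

Optimizing over $t$ gives $4A_j(p+q)\ge q_{jy}^2\|w\|^2$. By (10),

$$
\nu\ge p+q\gtrsim e^{-\beta}.\tag{14}
$$

**Step 5: the balance of forces.** By compactness, it suffices to prove the remaining claims along subsequences on which

$$
V_y\to V,\qquad\|\bar m\|^2\to X,\qquad\bar m\cdot\bar c\to\theta,\qquad\|\bar c\|^2\to Y .
$$

Put $r=1-V$ and $\eta=\sigma-V$. By (8), (9) and (12), we have $r>0$, $\eta\ge0$ and $\theta\le\eta$.

Take the inner product of (6) with $\bar m$. The terms in the sum are of two kinds.

*Terms with weights $p_{yj},q_{yj}$.* Their total weight is $\nu$. Fix $\epsilon>0$. By (11) and (12), the terms whose inner product is below $\eta-\epsilon$ have total weight $\lesssim e^{-\beta(1+\epsilon)}$. This is $o(\nu)$ by (14). So the terms of this kind sum to at least $\nu(\eta-o(1))$.

*Terms with weights $p_{jy}$.* Suppose $m_j\cdot\bar m<0$. If $j$ is ordinary, then (9), (11) and (12) give $p_{jy}\lesssim e^{-\beta(1+\sigma)}$. Otherwise $p_{jy}\lesssim e^{-\beta(\sigma_j+\sigma)}\le e^{-\beta(1+\delta)}$. So the terms of this kind sum to at least $-o(\nu)$.

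Together these give

$$
2AX-\gamma\theta+\nu\eta\le o(A+\nu).\tag{15}
$$

Suppose $V=0$. Then $\|m_y-c_y\|\to0$ by (8), so $X=\theta$ and $\|u-w\|\to0$. Equation (13) gives $2A-\gamma=o(A+\nu)$. With $\gamma\le A+\nu$, this implies $A=O(\nu)$. Now (15) reads $\sigma\nu\le o(\nu)$, which is impossible.

Hence $V>0$, and equality eventually holds in (5). By (2), $\gamma=(1-1/n_y)A+\nu$. Taking norms in (13) gives $2A\ge\nu\|w\|$, so $\nu=O(A)$. Then (15) becomes

$$
A(2X-\theta)+\nu(\eta-\theta)\le o(A),
$$

and therefore $2X\le\theta$.

By (11) and (12),

$$
p\lesssim e^{\beta(X-1-\eta-\sigma)}\le e^{-\beta(1+\sigma)},\qquad q\lesssim e^{\beta(\theta-1-\eta)}.\tag{16}
$$

Comparing with (14) forces $\theta\ge\eta$. We have proved

$$
2X\le\theta=\sigma-V.\tag{17}
$$

**Step 6: the lower bound.** We have $\|m_y\|^2\to r$, $m_y\cdot(c_y-m_y)\to0$ and $\|c_y-m_y\|^2\to V$. The vector $\bar m-(X/r)m_y$ has squared norm tending to $X(1-X/r)$. Its inner product with $c_y-m_y$ tends to $\theta-X$. By (17) and Cauchy–Schwarz,

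$$
X^2\le(\theta-X)^2\le VX(1-X/r).
$$

As $r+V=1$, the outer inequality gives $X\le rV$.

If $V>1/2$, then $V>v(\sigma)$ and we are done. Otherwise $X\le rV\le r/2$. The function $x(1-x/r)$ is increasing on $[0,r/2]$, so

$$
(\theta-X)^2\le V\cdot rV(1-V)=r^2V^2 .
$$

Thus $\theta\le2rV$, and

$$
\sigma=V+\theta\le3V-2V^2 .
$$

The right side is increasing on $[0,1/2]$, so $V\ge v(\sigma)$. This proves part 1.

**Step 7: sharpness.** Assume the hypotheses of part 3. By invariance, the coefficients linking $y$ to $j\in H$ do not depend on $j$. Averaging (6) over $T$ gives

$$
2A\bar m-\gamma\bar c+(k-1)(2p\,\bar m+q\,\bar c)+|H|\big((p_{yj}+p_{jy})m_H+q_{yj}c_H\big)=0 .
$$

Here $|H|(p_{yj}+q_{yj})\le\nu$ and $m_H,c_H\to0$. Also $m_j\cdot m_y=m_H\cdot m_y\to0$, so $|H|p_{jy}=o(\nu)$ by (11) and (14). Likewise $(k-1)p=o(\nu)$ by (16). As $\nu=O(A)$,

$$
2\bar m=\frac{\gamma-(k-1)q}{A}\,\bar c+o(1).
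$$

The coefficient is bounded. It is at least $1-1/n_y$, because $(k-1)q\le\nu$. Along a further subsequence it tends to some $\lambda\ge1$, and then $\theta=\lambda Y/2$ and $X=\lambda^2Y/4$. By (17), either $\lambda=1$ or $Y=0$. In both cases $X=\theta/2$ and $Y=2\theta$.

Since $\gamma+q>0$, (13) shows that $u$ and $w$ are parallel. Passing to the limit in $(u\cdot w)^2=\|u\|^2\|w\|^2$ gives

$$
(r-\theta)^2=(r-\theta/2)(1-2\theta),
$$

that is, $\theta=2rV$. Therefore $\sigma=3V-2V^2$. The larger root of this equation exceeds $1$, so $V=v(\sigma)$. ∎

## S4. Proof of Theorem 3

**Cases (a) and (b).** Let $t_i$ be the average inner product of anchor $i$ with its positives, and let $R_i$ be the negative part of its denominator. In both cases

$$
\ell_i\ge\log(1+e^{-\beta t_i}R_i),
$$

with equality on collapsed configurations. The right side is convex in the inner products.

Condition on the counts and apply Jensen's inequality over the choice of samples. This replaces each inner product by its class average: $r_y$, $s_y$, $m_y\cdot m_j$ or $m_y\cdot c_j$. The resulting lower bound on the loss is strictly decreasing in each $r_y$, because class $y$ meets a negative with positive probability.

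Now place all samples of class $y$ at $m_y+\sqrt{V_y}\,e_y$, where the $e_y$ are new orthonormal directions. This raises every $r_y$ to $1$, preserves the other averages, and attains the corresponding bound. The new configuration has at most $2K$ distinct vectors, so it embeds in $\mathbb R^h$. Its loss is strictly smaller unless all $V_y$ were already zero.

**Case (c).** Let $n$ be the common class size. Put

$$
g_y=\frac{nm_y+c_y}{n+1},\qquad d=\operatorname*{avg}_y\,(1-m_y\cdot g_y)\ge\frac12\operatorname*{avg}_y\|m_y-g_y\|^2 .
$$

With bars denoting averages over all classes, $\bar m\cdot\bar g\ge-\|\bar m-\bar g\|^2/4\ge-d/2$.

The mean positive inner product is $1-(n+1)d/n$. The mean negative inner product is $(K\,\bar m\cdot\bar g-1+d)/(K-1)$. Their difference is at most $K/(K-1)-d/2$. By Jensen's inequality,

$$
\mathcal L\ge N\log\Big(1+(K-1)\exp\Big(-\frac{\beta K}{K-1}+\frac{\beta d}2\Big)\Big).
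$$

A collapsed regular simplex with $c_y=m_y$ attains this value with $d=0$. Every minimizer therefore has $d=0$, which forces $\|m_y\|=1$ for all $y$. ∎
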